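\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Invariant Measure of Random Walks with Bounded Jumps: Number and Signs of the Geometric Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study irreducible, positive recurrent, homogeneous random walks with bounded jumps whose invariant measure is a signed mixture of geometric terms with parameters in $(0,1)$. In the quarter-plane we show that such a mixture is always discrete. If it is finite, it consists of an odd number $2k+1$ of pairwise-coupled terms, and exactly $k$ coefficients are negative. If it is infinite, it consists of at most two pairwise-coupled sets. In an orthant of any dimension we show that a finite sum of two or more terms has a negative coefficient. Examples with $d+1$ terms in dimension $d$ show that there need not be a second one.
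\end{abstract}

\section{Introduction}

This paper is about homogeneous random walks in the quarter-plane whose invariant measure can be written as
\begin{equation}\label{eq:sum}
m(i,j)=\sum_{(\rho,\sigma)\in\Gamma}\alpha(\rho,\sigma)\rho^i\sigma^j,
\qquad \Gamma\subset(0,1)^2,
\end{equation}
with non-zero real coefficients. Such measures are almost as easy to compute with as product forms, and they serve as reference models in perturbation bounds~\cite{CBG16}. It is therefore useful to know which sets $\Gamma$ and which coefficients can occur.

Chen, Boucherie and Goseling~\cite{CBG15} considered finite $\Gamma$ for a class of nearest-neighbour walks. They proved that $\Gamma$ lies on the curve defined by the interior balance equation, that it is pairwise-coupled (connected, when points with a common coordinate are joined), and that some coefficient is negative if $|\Gamma|>1$. They also excluded $|\Gamma|=2$, and they named infinite sums, longer jumps and higher dimensions as open directions. In~\cite{CBG16} they described the two ends of $\Gamma$, with one case for odd and one for even $|\Gamma|$. In~\cite{CBG13} they treated countable sums for non-singular nearest-neighbour walks. Under a separation condition on $\Gamma$, they found that there are finitely many pairwise-coupled sets, no interior jumps to the north, north-east or east, and again at least one negative coefficient.

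We sharpen these results and extend them in all three directions. Our walks are irreducible, positive recurrent and homogeneous, with arbitrary bounded jumps and boundary layers of any finite width. The sum in~\eqref{eq:sum} may be replaced by an absolutely convergent integral, and the identity may fail at finitely many states. In the quarter-plane our \emph{contributions} are the following. First, the mixture is automatically discrete (Theorem~\ref{thm:atomic}). Second, a finite $\Gamma$ is a single path with an \emph{odd} number of points, so that the even case in~\cite[Theorem~1]{CBG16} never occurs, and an infinite $\Gamma$ consists of \emph{at most two} paths (Theorem~\ref{thm:structure}). Third, if $|\Gamma|=2k+1$, then \emph{exactly $k$} coefficients are negative; if $\Gamma$ is infinite, then infinitely many are (Theorem~\ref{thm:signs}).

In every dimension we prove that a finite sum of at least two terms has a negative coefficient (Theorem~\ref{thm:orthant}). For boundary layers of width one, as in~\cite{CBG15}, we also exclude all non-trivial positive mixtures, finite or not (Theorem~\ref{thm:jensen}). The exact count of signs fails in every dimension $d\ge3$ (Example~\ref{ex:orthant}).

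Infinite sums of geometric terms are constructed by the compensation approach~\cite{AWZ}, and Adan and Dimitriou~\cite{AD} give conditions under which compensation stops after three terms. For reflected Brownian motion in a wedge, Dieker and Moriarty~\cite{DM} proved that a sum-of-exponentials stationary density has an odd number of terms. We follow them in viewing the terms as vertices of a graph, but their reflection geometry is not available here. We use instead exponentially tilted half-plane kernels and convexity, which are standard tools for tail asymptotics, see~\cite{Miy}. The weighting of subsets by their size in the proof of Theorem~\ref{thm:orthant} adapts an idea from the theory of products of stochastic matrices, see~\cite{TN}.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:elements}, \ref{sec:structure} and~\ref{sec:signs} treat the elements of $\Gamma$, its structure and the signs of the coefficients in the quarter-plane. Section~\ref{sec:orthant} deals with orthants, Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} lists what remains open.

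\section{Model}\label{sec:model}

Let $P$ be a transition matrix on $S=\mathbb N_0^d$, and put $P(y,x)=0$ for $y\notin S$. For an integer $L\ge1$, let $x\wedge L$ be the vector with coordinates $\min(x_k,L)$. We call $P$ \emph{homogeneous with boundary width $L$} if there are finitely supported functions $p_b$, $b\in\{0,\dots,L\}^d$, such that
\[
P(x-s,x)=p_{x\wedge L}(s),\qquad x\in S,\ s\in\mathbb Z^d .
\]
Let $R$ bound the absolute values of the coordinates of all jumps. The function $p=p_{(L,\dots,L)}$ is a probability distribution, and the elements of its support are the \emph{interior jumps}. The walks of~\cite{CBG15} have $d=2$ and $L=R=1$. More generally, any walk with bounded jumps whose jump distribution at $x$ depends only on $x\wedge K$, for some $K$, is homogeneous with $L=K+R$.

Throughout, $P$ is homogeneous, irreducible and positive recurrent, and $m$ is its invariant probability measure. A function $f$ is \emph{balanced at $x$} if $fP(x)=f(x)$, where $fP(x)=\sum_yf(y)P(y,x)$. We write $\gamma^x=\prod_k\gamma_k^{x_k}$.

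\begin{definition}[Geometric term]
A geometric term with base $\gamma\in(0,1)^d$ is a function $g_\gamma(x)=w_\gamma(x\wedge L)\gamma^x$, where $w_\gamma$ is strictly positive and $w_\gamma(L,\dots,L)=1$. It is \emph{plain} if $w_\gamma\equiv1$.
\end{definition}

The terms in~\eqref{eq:sum} are plain. We allow the factors $w_\gamma$ because, in the compensation approach, a term often has different weights on the axes.

\begin{definition}[Induced measure]
Let $\mu(d\gamma)=a(\gamma)\lambda(d\gamma)$, where $\lambda$ is a probability measure on $(0,1)^d$ and $a$ is a real Borel function without zeros. We say that $m$ is induced by $\mu$ if, for a Borel family of geometric terms,
\[
m(x)=\int g_\gamma(x)\,\mu(d\gamma)
\]
with absolute convergence, for all but finitely many $x\in S$. We denote the set of atoms of $\mu$ by $\Gamma$ and put $\alpha(\gamma)=\mu(\{\gamma\})$.
\end{definition}

This covers all finite signed mixing measures and all countable sums. We will use the following consequence of the Weierstrass approximation theorem, which includes the linear independence of distinct geometric sequences.
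\begin{itemize}
\item[(M)] If $\nu$ is a signed measure on $(0,1)^n$, possibly of infinite variation, and $\int\gamma^x\,d\nu$ converges absolutely and vanishes whenever all coordinates of $x$ are large, then $\nu=0$.
\end{itemize}
The interior balance equation leads to the function and the set
\[
\varphi(\gamma)=\sum_sp(s)\gamma^{-s},\qquad
C=\{\gamma\in(0,1)^d\mid\varphi(\gamma)=1\}.
\]
We have $\varphi(1,\dots,1)=1$, and $\varphi$ is not constant because $P$ is irreducible. It is convex in the variables $\theta_k=\log\gamma_k$, and strictly convex in each single variable on which it depends. We write $D_k\varphi=\partial\varphi/\partial\theta_k$.

We also need a standard comparison principle.

\begin{lemma}\label{lem:compare}
Let $F\subset S$ be finite and non-empty.
\begin{enumerate}
\item[(a)] If $f$ is summable, $f\le0$ on $F$ and $fP\ge f$ outside $F$, then $f\le0$.
\item[(b)] If $f_1,f_2$ are summable, $f_2>0$, and $f_1P\ge f_1$ and $f_2P\le f_2$ outside $F$, then $f_1\le cf_2$ for some constant $c$.
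\item[(c)] Two geometric terms that are balanced outside $F$ have the same base.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the positive part satisfies $f^+P\ge f^+$ everywhere. Both sides have the same sum, so $f^+$ is invariant. It vanishes on $F$, and hence everywhere. For (b), apply (a) to $f_1-cf_2$ with $c$ large. For (c), apply (b) in both directions.
\end{proof}

\section{Elements in $\Gamma$}\label{sec:elements}

In Sections~\ref{sec:elements}--\ref{sec:signs} we take $d=2$, write $x=(i,j)$ and $\gamma=(\rho,\sigma)$, and assume that $m$ is induced by $\mu$. Every statement has a mirror image in which the two coordinates are exchanged. Our first result says that $\mu$ has no continuous part.

\begin{theorem}\label{thm:atomic}
If the invariant measure of a random walk in the quarter-plane is induced by $\mu$, then $\mu$ is concentrated on its set of atoms $\Gamma$, and $\Gamma\subset C$.
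\end{theorem}

The proof takes four lemmas, the first of which concerns only the curve. Two distinct points of $C$ form a \emph{vertical pair} if they have the same $\rho$, and a \emph{horizontal pair} if they have the same $\sigma$. In both cases they are \emph{coupled}, and one is larger than the other in the coordinatewise order. Joining coupled points turns each $Z\subset C$ into a graph. Its components are the maximal pairwise-coupled sets of~\cite{CBG15}.

\begin{lemma}\label{lem:curve}
Suppose that $\varphi$ depends on both variables.
\begin{enumerate}
\item[(a)] A vertical line contains at most two points of $C$. In a vertical pair, $D_2\varphi$ is negative at the smaller point and positive at the larger one.
\item[(b)] At a point of $C$, $D_2\varphi>0$ implies $D_1\varphi<0$.
\item[(c)] Each component of a set $Z\subset C$ is a finite path (possibly a single point), or a one-sided infinite path that decreases to $(0,0)$. The latter is possible only if no interior jump lies in $\mathbb N_0^2\setminus\{(0,0)\}$.
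\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from strict convexity in $\theta_2$. Since $\varphi$ has the same value on $C$ as at $\theta=0$, convexity gives $|\theta_1|D_1\varphi+|\theta_2|D_2\varphi\le0$ on $C$. This proves (b).

By (a), degrees are at most two, and horizontal and vertical edges alternate. By (a) and (b), no point is the larger point of two pairs. Hence there are no cycles, and once a path makes an increasing step, all its later steps increase.

An infinite path cannot converge to a point of $(0,\infty)^2$. Indeed, $D_1\varphi$ vanishes between the points of each horizontal pair and $D_2\varphi$ between those of each vertical pair. The limit would therefore be a critical point with $\varphi=1$, so that $\varphi\ge1$ everywhere. But $\varphi<1$ between the points of a pair.

An eventually increasing infinite path would converge in $(0,1]^2$. So every one-sided infinite path decreases from its first step on, and this also rules out two-sided infinite paths. Along a decreasing infinite path $(\rho_n,\sigma_n)$ one coordinate tends to zero, say $\rho_n$. As there is a horizontal pair, $D_1\varphi$ is negative somewhere, so some interior jump $(s,t)$ has $s>0$. The inequality $p(s,t)\rho_n^{-s}\sigma_n^{-t}\le1$ forces $\sigma_n\to0$. The same inequality then excludes non-zero interior jumps with $s,t\ge0$.
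\end{proof}

Next we isolate the horizontal boundary. The \emph{half-plane walk} on $\mathbb Z\times\mathbb N_0$ moves from $(i-s,j-t)$ to $(i,j)$ with probability $p_{(L,j\wedge L)}(s,t)$. From states with $i\ge L+R$ it moves as $P$ does. For $r>0$ let
\[
A_r(j',j)=\sum_sp_{(L,j\wedge L)}(s,j-j')\,r^{-s},\qquad j,j'\in\mathbb N_0 .
\]
Thus $A_1$ is the transition matrix of the height of the half-plane walk. A function $u$ on $\mathbb N_0$ is \emph{$r$-balanced} if $uA_r=u$. Equivalently, $r^iu(j)$ is balanced at all states with large $i$. We put $u_\gamma(j)=w_\gamma(L,j\wedge L)\sigma^j$, so that $g_\gamma(i,j)=\rho^iu_\gamma(j)$ for $i\ge L$.

The next lemma is a version for mixtures of~\cite[Theorem~1 and Lemma~6]{CBG15}.

\begin{lemma}\label{lem:sections}
The measure $\mu$ is concentrated on a Borel set $Z\subset C$ that has the following property and its mirror image.
\begin{itemize}
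\item[$(*)$] If $\varphi$ depends on $\sigma$, then for each non-empty section $Z_r=Z\cap\{\rho=r\}$ there are non-zero numbers $c_\gamma$ such that $\sum_{\gamma\in Z_r}c_\gamma u_\gamma$ is $r$-balanced.
\end{itemize}
If $\mu$ is concentrated on $\Gamma$, one can take $Z=\Gamma$ and $c_\gamma=\alpha(\gamma)$.
\end{lemma}

\begin{proof}
When $i$ and $j$ are both large, the balance equation reads $\int\rho^i\sigma^j(\varphi-1)\,d\mu=0$. By (M), $\mu$ is concentrated on $C$.

Suppose that $\varphi$ depends on $\sigma$. Let $\lambda^1$ be the law of $\rho$ under $\lambda$, and let $\lambda_r$ be the conditional law of $\gamma$ given $\rho=r$. For almost every $r$, the measure $\lambda_r$ is concentrated on at most two points of $C$, and we put $U_r=\int a(\gamma)u_\gamma\,\lambda_r(d\gamma)$. For large $i$, balance at $(i,j)$ reads
\[
\int r^i\,(U_rA_r-U_r)(j)\,\lambda^1(dr)=0 .
\]
By (M), $U_r$ is $r$-balanced for almost every $r$. For atomic $\mu$ this gives the last assertion.

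In general, call a set \emph{good} if each of its non-empty vertical sections is the set of all atoms of $\lambda_r$, for an $r$ with the two properties just found. Every Borel subset of $C$ of full $\lambda$-measure contains a good Borel set of full measure, and good sets satisfy $(*)$. If $\varphi$ depends on only one variable, this or its mirror image finishes the proof. Otherwise choose a decreasing sequence of Borel sets of full measure that are alternately good and good in the mirrored sense. Their intersection is good in both senses.
\end{proof}

\begin{definition}[Anchor]
A point $\gamma=(\rho,\sigma)\in C$ is a \emph{horizontal anchor} if $u_\gamma$ is $\rho$-balanced and $D_2\varphi(\gamma)\le0$. A \emph{vertical anchor} is defined by the mirrored conditions.
\end{definition}

The following lemma is the main step. It says that, unless $m$ has a single term, there is no positive solution of the half-plane equations to the left of a horizontal anchor.

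\begin{lemma}\label{lem:anchor}
Let $\gamma=(\rho,\sigma)$ be a horizontal anchor. If a strictly positive function is $r$-balanced for some $0<r<\rho$, then $\mu$ is a point mass.
\end{lemma}

\begin{proof}
\emph{Step 1: a recurrent state.} The matrix
\[
\hat A(j,j')=u_\gamma(j')A_\rho(j',j)/u_\gamma(j)
\]
is stochastic. From $j\ge L+R$ its mean increment is
\[
-\sum_{s,t}t\,p(s,t)\rho^{-s}\sigma^{-t}=D_2\varphi(\gamma)\le0 .
\]
So the chain $\hat A$, stopped on leaving $[L+R,\infty)$, is a non-negative supermartingale, whatever its starting state. It follows that the chain cannot tend to infinity with positive probability. Hence it has a recurrent state $j_0$.

\emph{Step 2: convexity.} Let $f_n$ be the probability that the half-plane walk started at $(0,j_0)$ returns to height $j_0$, and does so for the first time at $(n,j_0)$. Then $G(z)=\sum_{n\in\mathbb Z}f_nz^{-n}$ is the total $A_z$-weight of the first-return loops at $j_0$. If $v>0$ is $z$-balanced, then $v(j')A_z(j',j)/v(j)$ is a stochastic matrix. Its probability of return to $j_0$ equals $G(z)$, because the factors $v$ cancel along a reversed loop. Therefore
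\[
G(r)\le1,\qquad G(\rho)=1,\qquad G(1)\le1 .
\]
Write $\rho=r^\beta$ with $0<\beta<1$. Then $\rho^{-n}\le\beta r^{-n}+1-\beta$, with strict inequality unless $n=0$. Summing against $f_n$ shows that $f_n=0$ for $n\neq0$, and so $f_0=1$.

\emph{Step 3: a conserved quantity.} The matrices $\hat A$ and $A_1$ have the same communicating classes. The class $E$ of $j_0$ is recurrent for both, and hence closed for both. Thus the half-plane walk can neither enter nor leave $\mathbb Z\times E$. By Step~2, every path from height $j_0$ back to height $j_0$ has horizontal displacement zero. So all paths from height $j_0$ to a height $j\in E$ have the same horizontal displacement $\delta(j)$, and $i-\delta(j)$ is conserved on $\mathbb Z\times E$.

If $\delta$ were bounded, the walk $P$ started at $(i,j_0)$ with $i$ large would never reach the origin. So $\delta$ is unbounded and $E$ is infinite. In particular, there is an interior jump $(s,t)$ with $t>0$. For every $j\in E$ with $j\ge L$ we have
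\begin{equation}\label{eq:delta}
j+t\in E,\qquad\delta(j+t)=\delta(j)+s .
\end{equation}
Since $\delta$ is unbounded, $s\ne0$. Hence $\varphi$ depends on both variables.

\emph{Step 4: only one term remains.} Take $Z$ from Lemma~\ref{lem:sections}, a non-empty section $Z_z$, and the $z$-balanced function $U$ provided by $(*)$. For $j,j'\in E$ we have $A_z(j',j)=A_\rho(j',j)(z/\rho)^{\delta(j')-\delta(j)}$. As no transition enters $E$, the function
\[
\chi(j)=U(j)\,(z/\rho)^{\delta(j)}/u_\gamma(j),\qquad j\in E,
\]
satisfies $\hat A\chi=\chi$. For large $j$, $U(j)$ is non-zero and of constant sign, so $\chi$ is bounded above or below. By recurrence, $\chi$ is a non-zero constant. Fix $j\in E$ with $j\ge L$. By~\eqref{eq:delta}, the sequence $U(j+nt)$, $n\ge0$, is geometric with ratio $\sigma^t(\rho/z)^s$. By linear independence, $Z_z$ is a single point $(z,\tau)$, and $z^s\tau^t=\rho^s\sigma^t$.

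This holds for every section, and $s\ne0$. So no two points of $Z$ have a coordinate in common. By $(*)$ and its mirror image, each term with base in $Z$ is balanced outside a finite set. Lemma~\ref{lem:compare}(c) shows that $Z$ is a single point.
\end{proof}

A \emph{head} of a set $K\subset C$ is a point of $K$ that is either a horizontal anchor with strictly larger $\rho$ than all other points of $K$, or a vertical anchor with strictly larger $\sigma$ than all other points of $K$.

\begin{lemma}\label{lem:head}
Suppose that $\mu$ is not a point mass, and let $Z$ be as in Lemma~\ref{lem:sections}.
\begin{enumerate}
\item[(a)] The function $\varphi$ depends on both variables.
\item[(b)] There is at most one horizontal anchor and at most one vertical anchor.
\item[(c)] Every non-empty finite union $K$ of components of $Z$ has a head.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\varphi$ depends only on $\rho$, strict convexity gives $C=\{\rho_0\}\times(0,1)$ and $D_1\varphi<0$ on $C$. By the mirror image of $(*)$, all points of $Z$ are vertical anchors. Any two of them contradict the mirror image of Lemma~\ref{lem:anchor}.

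(b) Two horizontal anchors have different values of $\rho$, by Lemma~\ref{lem:curve}(a). This contradicts Lemma~\ref{lem:anchor}.

(c) By Lemma~\ref{lem:curve}(c), both coordinates attain their maxima on $K$. Let $\gamma$ be the highest of the rightmost points of $K$, and $\gamma'$ the rightmost of the highest points. If $D_2\varphi(\gamma)\le0$, then $\gamma$ is not the larger point of a vertical pair. It is therefore alone in its vertical section of $Z$, and by $(*)$ it is a head. In the same way, $\gamma'$ is a head if $D_1\varphi(\gamma')\le0$.

Suppose that $D_2\varphi(\gamma)>0$ and $D_1\varphi(\gamma')>0$. Lemma~\ref{lem:curve}(b) gives $D_1\varphi(\gamma)<0$, so $\gamma\ne\gamma'$. In logarithmic coordinates $\theta_1'\le\theta_1$ and $\theta_2'\ge\theta_2$. Convexity now yields the contradiction
\[
0=\varphi(\gamma')-\varphi(\gamma)\ge D_1\varphi(\gamma)(\theta_1'-\theta_1)+D_2\varphi(\gamma)(\theta_2'-\theta_2)>0. \qedhere
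\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atomic}]
By Lemma~\ref{lem:sections}, $\mu$ is concentrated on $Z\subset C$. If $\mu$ is not a point mass, then by Lemma~\ref{lem:head} each component of $Z$ contains an anchor, and there are at most two anchors. So $Z$ consists of at most two paths, and is countable.
\end{proof}

\section{Structure of $\Gamma$}\label{sec:structure}

By Theorem~\ref{thm:atomic} we may from now on take $Z=\Gamma$ and $c_\gamma=\alpha(\gamma)$ in Lemma~\ref{lem:sections}.

\begin{theorem}\label{thm:structure}
Let the invariant measure of a random walk in the quarter-plane be induced by $\mu$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is finite, it is a single path with an odd number of points.
\item[(b)] If $\Gamma$ is infinite, it has at most two components. Each is a finite path with an odd number of points or a one-sided infinite path that decreases to $(0,0)$. Moreover, no interior jump lies in $\mathbb N_0^2\setminus\{(0,0)\}$.
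\end{enumerate}
\end{theorem}

Both the parity and the signs will follow from one pairing.

\begin{lemma}\label{lem:pairing}
Let $|\Gamma|>1$, let $K$ be a non-empty finite union of components of $\Gamma$, and let $\gamma^*$ be a head of $K$. Then $K\setminus\{\gamma^*\}$ is a disjoint union of coupled pairs, and the two coefficients in each pair have opposite signs.
\end{lemma}

\begin{proof}
By symmetry, let $\gamma^*=(\rho^*,\sigma^*)$ be a horizontal anchor that lies strictly to the right of the other points of $K$. Then $K\setminus\{\gamma^*\}$ is a disjoint union of sections $\Gamma_r$ with $r<\rho^*$, each having one or two points. The function $\sum_{\gamma\in\Gamma_r}\alpha(\gamma)u_\gamma$ is $r$-balanced. By Lemma~\ref{lem:anchor}, neither this function nor its negative is strictly positive. Since $u_\gamma>0$, the section consists of two points with coefficients of opposite signs.
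\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We may assume that $|\Gamma|>1$. By Lemma~\ref{lem:head} there are at most two components. Lemma~\ref{lem:pairing}, applied to one component at a time, shows that each finite component has odd size. Together with Lemma~\ref{lem:curve}(c), this proves (b).

If $\Gamma$ is finite, apply Lemma~\ref{lem:pairing} also to $K=\Gamma$. A component that does not contain the chosen head is a union of pairs, so its size is even. Hence there is no such component.
\end{proof}

\section{Signs of the coefficients}\label{sec:signs}

We can now replace the existence of a negative coefficient by an exact count.

\begin{theorem}\label{thm:signs}
Let the invariant measure of a random walk in the quarter-plane be induced by $\mu$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is finite, exactly $(|\Gamma|-1)/2$ coefficients are negative.
\item[(b)] If $\Gamma$ is infinite, then after removal of at most two points it splits into coupled pairs with coefficients of opposite signs.
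\end{enumerate}
In particular, $\mu$ is a positive measure only if it is a point mass.
\end{theorem}

\begin{proof}
The case $|\Gamma|=1$ is clear. Let $\Gamma$ be finite with $|\Gamma|>1$, and let $\gamma^*=(\rho^*,\sigma^*)$ be a head of $\Gamma$, say a horizontal anchor with strictly largest $\rho$. Then
\[
\lim_{i\to\infty}\frac{m(i,L)}{(\rho^*)^i(\sigma^*)^L}=\alpha(\gamma^*),
\]
so $\alpha(\gamma^*)>0$. By Lemma~\ref{lem:pairing}, half of the other coefficients are negative. For (b), apply Lemma~\ref{lem:pairing} to each component. The last statement follows from (a), (b) and Theorem~\ref{thm:atomic}.
\end{proof}

The signs need not alternate along the path. In~\cite[Example~3]{CBG15} they are $+,+,-,+,-$. There the first point is a head, and it is followed by two vertical pairs.

\section{Higher dimensions}\label{sec:orthant}

In this section $d$ is arbitrary. We start with finite sums.

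\begin{theorem}\label{thm:orthant}
Let the invariant measure of a random walk on $\mathbb N_0^d$ be induced by a measure with finite support $\Gamma$, where $|\Gamma|>1$. Then $\Gamma\subset C$, and at least one coefficient is negative. If $L=1$ and the terms are plain, then $\Gamma$ is also connected when points with a common coordinate are joined.
\end{theorem}

For $A\subset\Gamma$ put $m_A=\sum_{\gamma\in A}\alpha(\gamma)g_\gamma$. Let $N=L$ if all terms are plain, and $N=L+R$ otherwise, and let $F=\{0,\dots,N-1\}^d$. Two points of $\Gamma$ are \emph{$x$-equivalent} if they agree in every coordinate $k$ with $x_k\ge N$.

\begin{lemma}\label{lem:classes}
If $x\notin F$ and $A$ is a union of $x$-equivalence classes, then $m_A$ is balanced at $x$.
\end{lemma}

\begin{proof}
By homogeneity, $(g_\gamma P-g_\gamma)(y)=\gamma^y\eta_\gamma(y\wedge N)$ for some function $\eta_\gamma$. Let $y$ agree with $x$ in the coordinates with $x_k<N$, and let its other coordinates be large. Balance of $m$ at $y$ gives $\sum_\gamma\alpha(\gamma)\gamma^y\eta_\gamma(x\wedge N)=0$. By (M), the sum over each class vanishes. Within a class, replacing $y$ by $x$ multiplies all summands by the same factor.
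\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orthant}]
The inclusion $\Gamma\subset C$ follows from (M), as in Lemma~\ref{lem:sections}.

Suppose that all coefficients are positive. If $\gamma$ and $\gamma'$ are $x$-equivalent, then $g_{\gamma'}(x)/g_\gamma(x)$ depends on $x$ only through $x\wedge N$. Hence there is a constant $\kappa>1$ such that
\[
m_{\bar A}(x)<\kappa\,m_A(x)
\]
for all $x$ and all non-empty $A$, where $\bar A$ is the union of the $x$-equivalence classes that meet $A$. Define
\[
f(x)=\min_{\emptyset\ne A\subset\Gamma}\kappa^{-|A|}m_A(x).
\]
Fix $x\notin F$ and let $A$ attain the minimum at $x$. Then $A=\bar A$, since otherwise $\bar A$ would give a smaller value. By Lemma~\ref{lem:classes},
\[
fP(x)\le\kappa^{-|A|}m_AP(x)=\kappa^{-|A|}m_A(x)=f(x).
\]
The function $f$ is positive and summable, so $m_\Gamma\le cf$ by Lemma~\ref{lem:compare}(b). For any $\gamma,\gamma'\in\Gamma$ this gives
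\[
\alpha(\gamma')g_{\gamma'}\le m_\Gamma\le cf\le c\,\alpha(\gamma)g_\gamma .
\]
Thus $\gamma'\le\gamma$ in every coordinate. By symmetry $\gamma'=\gamma$, which contradicts $|\Gamma|>1$.

Finally, let $L=1$ and let the terms be plain, so that $F=\{0\}$. If $K$ is a component of $\Gamma$, then $m_K$ is balanced outside the origin by Lemma~\ref{lem:classes}. Choose $c$ with $m_K(0)=cm(0)$. Lemma~\ref{lem:compare}(a), applied to $\pm(m_K-cm)$, gives $m_K=cm$. Now (M) gives $K=\Gamma$.
\end{proof}

For boundary width one, a different argument covers all positive mixtures of plain terms. It also allows bases with zero coordinates, with the convention $0^0=1$.

\begin{theorem}\label{thm:jensen}
Let $L=1$. If $m(x)=\int\gamma^x\,\mu(d\gamma)$ for all $x\in\mathbb N_0^d$, where $\mu$ is a positive measure on $[0,1]^d$, then $\mu$ is a point mass.
\end{theorem}

\begin{proof}
Put $\nu=\mu/m(0)$, which is a probability measure. For $b\in\{0,1\}^d$ let $\Psi_b(\gamma)=\sum_sp_b(s)\gamma^{b-s}$. This is a polynomial, because $p_b(s)>0$ implies $b-s\in S$. Balance at the states $x$ with $x\wedge1=b$ says that
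\begin{equation}\label{eq:psi}
\int\psi\,\Psi_b\,d\nu=\int\psi\,\gamma^b\,d\nu
\end{equation}
for every monomial $\psi$ in the variables $\gamma_k$ with $b_k=1$. Finite measures on a cube are determined by their moments, so~\eqref{eq:psi} holds for every non-negative Borel function $\psi$ of these variables.

Let $J$ be a proper subset of $\{1,\dots,d\}$. By irreducibility there is a transition from a state $y$ supported in $J$ to a state $x$ that is not. Put $b=x\wedge1$ and $s=x-y$. Then $p_b(s)>0$ and $0\le b-s\le y$. So $\Psi_b(\gamma)>0$ and $\gamma^b=0$ for every $\gamma$ whose support is exactly $J$. Taking for $\psi$ the indicator of $\{\gamma^b=0\}$ shows that these $\gamma$ form a null set. Hence $\nu$ is concentrated on $(0,1]^d$, and the choice $\psi=\gamma^{-b}$ gives
\begin{equation}\label{eq:mean}
\sum_sp_b(s)\int e^{-s\cdot\theta}\,d\nu=1,\qquad b\in\{0,1\}^d .
\end{equation}

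In particular, $(-s\cdot\theta)^+$ is integrable for every jump $s$ of the walk. A path from the origin writes the unit vector $e_k$ as a sum of jumps, so $|\theta_k|=-e_k\cdot\theta$ is integrable. Let $\bar\theta=\int\theta\,d\nu$ and $f(x)=e^{x\cdot\bar\theta}$. By~\eqref{eq:mean} and Jensen's inequality, $fP\le f$ on all of $S$. Since $P$ is irreducible and recurrent, $f$ is a multiple of $m$, that is, $f=m/m(0)$. At $x=e_k$ this reads $e^{\bar\theta_k}=\int e^{\theta_k}d\nu$. Therefore each $\theta_k$ is almost surely constant.
\end{proof}

\section{Examples}\label{sec:examples}

We specify the walks by rates. Dividing the rates by a large constant and adding loops gives irreducible walks with $L=R=1$. In each case we exhibit a non-zero summable $f$ that is balanced outside the origin. Summing the equations shows that $f$ is balanced at the origin too. Then $|f|$ is invariant, as in the proof of Lemma~\ref{lem:compare}, so the walk is positive recurrent and $f$ is a multiple of $m$.

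The first example shows that every odd size in Theorem~\ref{thm:structure}(a) occurs, already in the model of~\cite{CBG15}. It is an explicit instance of the recursion for the coefficients in~\cite{CBG16}.

\begin{example}
Fix $k\ge0$. The jumps $(1,-1)$ and $(-1,1)$ have rates $2$ and $1$ wherever they are possible. On the horizontal axis the walk moves right at rate $1$ and left at rate $2$. On the vertical axis it moves up at rate $1$ and down at rate $2^{k+2}$. From the origin it moves right and up at rate $1$ each. The curve $C$ consists of the lines $\sigma=\rho$ and $\sigma=\rho/2$, and contains the path
\[
\gamma_{2l}=(2^{-l-1},2^{-l-2}),\ 0\le l\le k,\qquad
\gamma_{2l-1}=(2^{-l-1},2^{-l-1}),\ 1\le l\le k .
\]
For $\rho^i\sigma^j$, inflow minus outflow equals $\rho^iH$ at $(i,0)$ and $\sigma^jV$ at $(0,j)$, for $i,j\ge1$, where
\[
H=(1-\rho)\Big(\frac1\rho-2\Big)+\frac{2\sigma}\rho-1,\qquad
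V=(1-\sigma)\Big(\frac1\sigma-2^{k+2}\Big)+\frac\rho\sigma-2 .
\]
We have $H(\gamma_0)=V(\gamma_{2k})=0$, $H(\gamma_n)>0$ for $n>0$, and $V(\gamma_n)<0$ for $n<2k$. Put $\alpha_0=1$ and
\[
\alpha_{2l-1}=-\alpha_{2l-2}\frac{V(\gamma_{2l-2})}{V(\gamma_{2l-1})},\qquad
\alpha_{2l}=-\alpha_{2l-1}\frac{H(\gamma_{2l-1})}{H(\gamma_{2l})} .
\]
Then $\sum_n\alpha_n\gamma_n^x$ is balanced outside the origin. It has $2k+1$ terms, of which $k$ are negative.
\end{example}

An invariant measure made of two alternating series, as allowed by Theorem~\ref{thm:structure}(b), is that of the $2\times2$ switch~\cite{BvH}.

The second example shows that the parity and the exact count are special to the plane. It also shows that the single negative coefficient in Theorem~\ref{thm:orthant} cannot be replaced by a bound that grows with $|\Gamma|$ and is independent of $d$.

\begin{example}\label{ex:orthant}
For each $d\ge2$ we construct a walk on $\mathbb N_0^d$ whose invariant measure is proportional to
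\begin{equation}\label{eq:ex}
4^{-|x|}M(x),\qquad M(x)=2^{x_1}+\dots+2^{x_d}-c,
\end{equation}
where $|x|=\sum_kx_k$ and $d-1<c<d$. This is a sum of $d+1$ plain terms, only one of which is negative.

Each jump $e_k-e_l$, $k\ne l$, has rate $1$ wherever it is possible. The jumps $e_k$ and $-e_k$ have rates $W_z+\varepsilon_z$ and $4W_z$ wherever they are possible, where $z$ is the number of zeros among the coordinates other than $k$. With $n=d-z$, define for $z=0,\dots,d-1$
\[
B_z=\frac{z(W_{z-1}+n)}{c-z},\quad
\varepsilon_z=\frac{z\varepsilon_{z-1}+B_z}{3n},\quad
W_z=B_z-2\varepsilon_z+n-\frac{d+1}2 ,
\]
starting from $W_{-1}=\varepsilon_{-1}=0$.

Let $x\ne0$ have $z$ zero coordinates, and put $Y=\sum_{k:x_k>0}2^{x_k}=M+c-z$. After division by $4^{-|x|}$, the inflow of~\eqref{eq:ex} at $x$ is
\begin{multline*}
4(W_z+\varepsilon_z)(nM-Y/2)+W_z(nM+Y)+zW_{z-1}(M+1)\\
+n(d-1)M-(d-1)Y/2+(n-1)Y+nz ,
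\end{multline*}
and the outflow is $M\,[\,n(5W_z+\varepsilon_z)+z(W_{z-1}+\varepsilon_{z-1})+n(d-1)\,]$. Their difference is
\[
(3n\varepsilon_z-z\varepsilon_{z-1})M-B_zY+z(W_{z-1}+n)=B_z(M-Y+c-z)=0 .
\]

It remains to choose $c$ so that the rates are positive. At $c=d-1$ the recursion is defined for $z\le d-2$, and it gives
\[
W_z-\varepsilon_z=\frac zn\,(W_{z-1}-\varepsilon_{z-1})+\frac{d-1}2 .
\]
By induction, $W_z>\varepsilon_z\ge0$ for these $z$. For $c$ slightly larger than $d-1$ we therefore still have $W_z>0$ for $z\le d-2$, and hence $B_z,\varepsilon_z\ge0$ for all $z$. Finally, $W_{d-1}=B_{d-1}/3+O(1)\to\infty$ as $c\downarrow d-1$.

For $d=3$ one can take $c=5/2$. After multiplication by $3$, the jumps $e_k-e_l$ have rate $3$, the jumps $e_k$ have rates $3,5,15$, and the jumps $-e_k$ have rates $12,16,20$, for $z=0,1,2$. This walk has an invariant measure with four terms.
\end{example}

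\section{Conclusion}\label{sec:conclusion}

For irreducible, positive recurrent, homogeneous walks with bounded jumps in the quarter-plane, an invariant measure that is a finite sum of geometric terms has one positive head, and its other terms form coupled pairs of opposite signs. In higher dimensions a finite sum of several terms still needs a negative coefficient, but one can be enough.

Our arguments use that the bases are positive, and they say nothing about terms with negative or complex bases. Two questions remain open for $d\ge3$ and $L\ge2$: whether a finite $\Gamma$ must be connected, and whether an infinite positive mixture can be invariant.

\end{document}
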